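\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myrem}{Remark}[section]

\newcommand{\E}{\textsf{\textup{E}}}
\newcommand{\PP}{\textsf{\textup{P}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}

\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}

\title[Additive estimates of the spectral norm]{Additive estimates of the spectral norm of products of deterministic and random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $B$ be any $m\times N$ deterministic matrix with $\Vert B\Vert\le 1$, and let $A$ be an $N\times n$ random matrix with independent entries of mean zero and variance one. For uniformly subexponential entries, Dai, Su and Wang bounded the $L_{p}$ norm of $\Vert BA\Vert$ by a multiple of $(\sqrt{m}+\sqrt{n})p$. We prove that in this setting $\Vert BA\Vert$ differs by only $O(p)$ in $L_{p}$ from an explicit number $\gamma_{B}(n)\le\sqrt{m}+\sqrt{n}$, the square root of the deformed Marchenko--Pastur edge. The error bound does not depend on $m$, $n$, $N$ or the spectrum of $B$. For $p=1$ it is enough that the tails of the entries are uniformly $O(t^{-5})$. For i.i.d. entries, this tail condition is also necessary for a bound uniform in $B$ and the dimensions.
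\end{abstract}

\maketitle

\section{Introduction}

The largest singular value of a random matrix has been studied from two points of view. The asymptotic theory, which grew out of the work of Wigner and of Marchenko and Pastur \cite{MP}, locates it very precisely when the dimensions tend to infinity and the model is sufficiently regular. The nonasymptotic theory, motivated by convex geometry and high-dimensional statistics, applies in all dimensions, but usually gives the answer up to a constant factor.

This paper concerns nonasymptotic estimates in which no constant factor is lost. We write $\Vert A\Vert=\sup_{\Vert x\Vert_{2}=1}\Vert Ax\Vert_{2}$ for the spectral norm of a matrix and $\Vert A\Vert_{\HS}$ for its Hilbert--Schmidt norm. For $0<\alpha\le 2$ and a random variable $\xi$, put
\begin{align}
\Vert\xi\Vert_{\psi_{\alpha}}=\inf\big\{K>0:\ \E\exp(|\xi|^{\alpha}/K^{\alpha})\le 2\big\}.\nonumber
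\end{align}
Subexponential variables correspond to $\alpha=1$ and subgaussian variables to $\alpha=2$.

\subsection{Matrices with independent entries}

Let $A=(a_{ij})$ be an $N\times n$ matrix with independent mean-zero entries. Estimates of $\E\Vert A\Vert$ up to constant factors are available in great generality; see Seginer \cite{Seginer}, Lata{\l}a \cite{Latala}, Lata{\l}a, van Handel and Youssef \cite{LvHY}, and the recent work of Meller \cite{Meller}.

For entries of variance one, the natural centering is $\sqrt{N}+\sqrt{n}$. Yin, Bai and Krishnaiah \cite{YBK} proved that $\Vert A\Vert/(\sqrt{N}+\sqrt{n})\to1$ for i.i.d. entries with a finite fourth moment, when the dimensions grow proportionally. For standard gaussian entries, the inequality
\begin{align}\label{eq:gauss}
\PP\{\Vert A\Vert\ge\sqrt{N}+\sqrt{n}+t\}\le e^{-t^{2}/2},\qquad t\ge0,
\end{align}
holds in all dimensions (see \cite{DS}). Feldheim and Sodin \cite{FS} obtained deviation inequalities on the finer Tracy--Widom scale for symmetric subgaussian entries.

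\subsection{Matrices with independent columns}

The order $\sqrt{m}+\sqrt{n}$ persists for several classes of $m\times n$ matrices in which only the columns are independent. Isotropic log-concave columns were treated by Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}. Our subject is the model $W=BA$, where $B$ is a deterministic $m\times N$ matrix and $A$ has independent mean-zero entries. If their $(4+\varepsilon)$-th moments are at most one, then by a theorem of Vershynin \cite{Ver}
\begin{align}\label{eq:ver}
\E\Vert W\Vert\le C(\varepsilon)\big(\Vert B\Vert_{\HS}+\sqrt{n}\Vert B\Vert\big).
\end{align}
For standard gaussian entries this holds with constant one \cite{Gordon}. Dai, Su and Wang \cite[Theorem 1.1]{DSW} considered subexponential entries and proved that, for $\Vert B\Vert\le1$ and $p\ge1$,
\begin{align}\label{eq:dsw}
(\E\Vert W\Vert^{p})^{1/p}\le C\max_{i,j}\Vert a_{ij}\Vert_{\psi_{1}}(\sqrt{m}+\sqrt{n})p.
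\end{align}

The asymptotic theory predicts where $\Vert W\Vert$ lies when the variances equal one. Let $B\neq0$, let $s_{1}\ge\cdots\ge s_{r}>0$ be its nonzero singular values, and define for real $k>0$
\begin{align}\label{eq:edge}
\gamma_{B}(k)=\min_{z>s_{1}^{2}}\Big[z\Big(k+\sum_{i\le r}\frac{s_{i}^{2}}{z-s_{i}^{2}}\Big)\Big]^{1/2}.
\end{align}
Then $\gamma_{B}(n)^{2}$ is the right edge of the deformed Marchenko--Pastur law associated with $WW^{\top}$; see \cite{SC,BS,ElK}. We shall see in Lemma \ref{lem:edge} that
\begin{align}
\gamma_{B}(n)\le\Vert B\Vert_{\HS}+\sqrt{n}\Vert B\Vert.\nonumber
\end{align}
Equality holds when $s_{1}=\cdots=s_{r}$, but in general the two sides may differ by a constant factor.

Our main result says that this prediction is correct up to an additive error of order $\Vert B\Vert$, for every $B$ and in all dimensions.

\begin{mytheo}\label{thm:main}
Let $0<\alpha\le2$. Let $W=BA$, where $B$ is a nonzero $m\times N$ deterministic matrix and $A=(a_{ij})$ is an $N\times n$ random matrix with independent entries such that $\E a_{ij}=0$, $\E a_{ij}^{2}=1$ and $\Vert a_{ij}\Vert_{\psi_{\alpha}}\le K$. Then for $p\ge1$
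\begin{align}\label{eq:main}
\Big(\E\big|\Vert W\Vert-\gamma_{B}(n)\big|^{p}\Big)^{1/p}\le C\Vert B\Vert\,p^{1/\alpha}.
\end{align}
More precisely, for $t>0$
\begin{align}\label{eq:maintail}
\PP\Big\{\big|\Vert W\Vert-\gamma_{B}(n)\big|\ge t\Vert B\Vert\Big\}\le C\exp\Big(-c\min\big\{t^{2},(t\sqrt{n}+t^{2})^{\alpha/2}\big\}\Big).
\end{align}
The constants $C,c>0$ depend only on $K$ and $\alpha$.
\end{mytheo}

For an upper bound on the moments, the variances need not be equal.

\begin{mycor}\label{cor:main}
Let $W=BA$ with $B\ne0$ deterministic. Suppose that the entries of $A$ are independent and satisfy $\E a_{ij}=0$, $\E a_{ij}^{2}\le\sigma^{2}$ and $\Vert a_{ij}\Vert_{\psi_{1}}\le K\sigma$ for some $\sigma>0$. Then for $p\ge1$
\begin{align}
(\E\Vert W\Vert^{p})^{1/p}\le\sigma\gamma_{B}(n)+C(K)\sigma\Vert B\Vert p.\nonumber
\end{align}
In particular, for any independent mean-zero subexponential entries and $\Vert B\Vert\le1$,
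\begin{align}\label{eq:cor}
(\E\Vert W\Vert^{p})^{1/p}\le\sqrt{2}\max_{i,j}\Vert a_{ij}\Vert_{\psi_{1}}\big(\sqrt{m}+\sqrt{n}+Cp\big)
\end{align}
with a universal constant $C$.
\end{mycor}

Thus the product in \eqref{eq:dsw} becomes a sum. Up to a constant factor, \eqref{eq:cor} could also be derived from \eqref{eq:ver} by the contraction principle and concentration for the exponential measure. The substance of Theorem \ref{thm:main} is the exact leading term, together with the bound on both sides of it.

For the first moment, we can determine exactly how heavy the tails may be.

\begin{mytheo}\label{thm:five}
Let $W=BA$, where $B$ is a nonzero $m\times N$ deterministic matrix and $A$ is an $N\times n$ random matrix with independent entries such that
\begin{align}\label{eq:five}
\E a_{ij}=0,\qquad\E a_{ij}^{2}=1,\qquad\PP\{|a_{ij}|>t\}\le(K/t)^{5}\quad\text{for all }t>0.
\end{align}
Then
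\begin{align}\label{eq:fivebound}
\E\big|\Vert W\Vert-\gamma_{B}(n)\big|\le C(K)\Vert B\Vert.
\end{align}
Conversely, let the entries be independent copies of a fixed random variable $a$. If the left side of \eqref{eq:fivebound} stays bounded for $B=I_{n}$ as $n\to\infty$, then $\sup_{t>0}t^{5}\PP\{|a|>t\}<\infty$.
\end{mytheo}

In particular, under \eqref{eq:five}, replacing $A$ by a standard gaussian matrix changes $\E\Vert BA\Vert$ by at most $C(K)\Vert B\Vert$.

\begin{myrem}
As bounds valid for all $B$, \eqref{eq:main} and \eqref{eq:fivebound} have the optimal order. Take $m=N=1$ and $B=1$. For gaussian entries, $\Vert W\Vert-\sqrt{n}$ converges in law to $N(0,1/2)$, so no deterministic centering has an error tending to zero. Moreover $\Vert W\Vert\ge|a_{11}|$, so symmetric Weibull entries of shape $\alpha$ force the growth $p^{1/\alpha}$ as $p\to\infty$.
\end{myrem}

Let us compare these theorems with the closest results that have sharp leading terms. The inequalities of Brailovskaya and van Handel \cite{BvH} and of Tropp \cite{Tropp} cover far more general sums of independent matrices, but their errors grow with the dimensions. For $B=I_{n}$ and bounded entries, the error in \cite{BvH} is $n^{1/3}$ up to logarithms. Webb and Lynch-Davies \cite{WL} recently obtained bounded corrections for matrices built from independent isotropic subgaussian vectors. In our notation their upper threshold is $\sqrt{n}+K\sqrt{m}$, where $K$ is the subgaussian constant, and this equals the edge only when $K=1$. Finally, edge universality theorems such as \cite{KY,DY,CL} describe $\Vert W\Vert$ on the scale $n^{-1/6}$, which is finer than ours where they apply. They require a regular edge and restrictions on the dimensions. Theorems \ref{thm:main} and \ref{thm:five} require neither, so they also cover critical spikes, arbitrarily decaying singular values and arbitrary aspect ratios.

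We now simplify the model and describe the proof. By homogeneity we assume $\Vert B\Vert=1$. Write $B=O\Lambda V$, where $\Lambda=\mathrm{diag}(s_{1},\cdots,s_{r})$ and $O^{\top}O=VV^{\top}=I_{r}$. Let $A_{j}$ be the columns of $A$ and put $Y_{j}=VA_{j}$. These are independent random vectors in $\mathbb{R}^{r}$ with $\E Y_{j}Y_{j}^{\top}=I$, and
\begin{align}\label{eq:white}
\Vert W\Vert^{2}=\Big\Vert\sum_{j\le n}\Lambda Y_{j}Y_{j}^{\top}\Lambda\Big\Vert.
\end{align}
Given a level $u>0$, set
\begin{align}\label{eq:Lj}
L_{j}=u\Lambda^{-2}-\sum_{l\le j}Y_{l}Y_{l}^{\top},\qquad 0\le j\le n.
\end{align}
Then $\Vert W\Vert^{2}<u$ if and only if $L_{n}$ is positive definite. So we must find out how many terms $Y_{l}Y_{l}^{\top}$ can be subtracted from a positive definite matrix $L$ before positivity is lost. Our estimate of this number is the \emph{capacity}
\begin{align}\label{eq:cap}
\capa(L)=\max_{0\le x<\lambda_{\min}(L)}x\big(1-\tr(L-xI)^{-1}\big).
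\end{align}
We put $\capa(L)=0$ if the symmetric matrix $L$ is not positive definite.

At the maximizer in \eqref{eq:cap}, the resolvent $G=(L-xI)^{-1}$ satisfies
\begin{align}
\Vert G\Vert_{\HS}=\frac{1-\tr G}{\sqrt{\kappa}},\qquad\text{where }\kappa=\capa(L)>0.\nonumber
\end{align}
Hence the denominator $1-\langle GY_{j},Y_{j}\rangle$ in a rank-one update of $G$ has relative fluctuations $O(\kappa^{-1/2})$, whatever the spectrum of $L$ is. This identity takes the place of a regularity assumption. We use it to show that each column lowers the capacity by $1+O(\kappa^{-1/2})$ on average. After $n$ steps, both the accumulated bias and the martingale fluctuation are $O(\sqrt{n})$. Changing $n$ by $O(\sqrt{n})$ moves $\gamma_{B}(n)$ by only $O(1)$, which is the error we claim.

Following the trace of a resolvent through rank-one updates is the barrier method of Batson, Spielman and Srivastava \cite{BSS}. Srivastava and Vershynin \cite{SV} adapted it to random vectors, and Chafa\"{\i} and Tikhomirov \cite{CT} used it to find the asymptotic edge for isotropic columns. Potentials given by an optimization problem appear in \cite{ALO}, and in \cite{WLZ} the summands not yet exposed are represented by their free model. The capacity is in the spirit of these works. What we add is a two-sided estimate of its increments that is uniform in $L$.

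Section 2 collects estimates for quadratic forms and the elementary properties of $\gamma_{B}$ and of the capacity. Section 3 treats a single column, then the upper and the lower tail, and concludes with the proofs of the results stated above.

\section{Preliminaries}

\subsection{Notations}

Until the final proofs at the end of Section 3, we assume that $\Vert B\Vert=1$ and that \eqref{eq:five} holds, and we use $\Lambda$, $V$ and $Y_{j}$ as defined above. The hypotheses of Theorem \ref{thm:main} imply \eqref{eq:five} with $K$ replaced by $C(\alpha)K$. When we use these stronger hypotheses, we speak of \emph{the $\psi_{\alpha}$ case}.

The letters $C,c,t_{0}$ denote positive constants that depend only on $K$, and also on $\alpha$ in the $\psi_{\alpha}$ case. The values of $C$ and $c$ may differ between occurrences. For symmetric matrices, $L'\preceq L$ (resp. $L'\prec L$) means that $L-L'$ is positive semidefinite (resp. positive definite). We write $\mathcal{F}_{j}=\sigma(Y_{1},\cdots,Y_{j})$ and $\E_{j}=\E(\,\cdot\,|\mathcal{F}_{j})$.

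We shall use the Sherman--Morrison formula in the following form. If $H\succ0$, then $H^{-1}-vv^{\top}\succ0$ if and only if $\langle Hv,v\rangle<1$, and in that case
\begin{align}\label{eq:SM}
(H^{-1}-vv^{\top})^{-1}=H+\frac{Hvv^{\top}H}{1-\langle Hv,v\rangle}.
\end{align}

\subsection{Concentration of quadratic forms}

Here $Y$ is any one of $Y_{1},\cdots,Y_{n}$. For a deterministic nonzero $r\times r$ matrix $Q\succeq0$, put
\begin{align}
\zeta(Q)=\langle QY,Y\rangle-\tr Q.\nonumber
\end{align}
This is a centered quadratic form in a column of $A$. Its matrix $V^{\top}QV$ has the same nonzero eigenvalues as $Q$.

\begin{mylem}\label{lem:quad}
We have $\E\zeta(Q)^{2}\le C\Vert Q\Vert_{\HS}^{2}$, and for $s>0$
\begin{align}\label{eq:FN}
\PP\{|\zeta(Q)|>s\}\le C\Big(\frac{\Vert Q\Vert_{\HS}^{4}}{s^{4}}+\frac{\Vert Q\Vert_{\HS}^{2}\Vert Q\Vert^{1/2}}{s^{5/2}}\Big).
\end{align}
If $\tr Q=1$, then $\xi=\langle QY,Y\rangle$ satisfies
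\begin{align}\label{eq:xi}
\E\xi=1,\qquad\E\xi^{2}\le C,\qquad\PP\{\xi>s\}\le Cs^{-5/2}\quad(s>0).
\end{align}
\end{mylem}

\begin{proof}
Write $Y=Va$ and $V^{\top}QV=(q_{il})$. Then $\zeta(Q)=\zeta'+\zeta''$, where
\begin{align}
\zeta'=\sum_{i}q_{ii}(a_{i}^{2}-1),\qquad\zeta''=2\sum_{i}a_{i}\sum_{l<i}q_{il}a_{l}.\nonumber
\end{align}
By \eqref{eq:five} we have $\E a_{i}^{4}\le C$, so $\E\zeta'^{2}\le C\Vert Q\Vert_{\HS}^{2}$. The inequalities of Burkholder and Minkowski give $\Vert\sum_{i}d_{i}\Vert_{L_{4}}^{2}\le C\sum_{i}\Vert d_{i}\Vert_{L_{4}}^{2}$ for martingale differences $d_{i}$. Applying this to the outer and then to the inner sum, we obtain $\E\zeta''^{4}\le C\Vert Q\Vert_{\HS}^{4}$. This proves the variance bound, and by Markov's inequality it proves \eqref{eq:FN} for $\zeta''$.

For $\zeta'$ we use the Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.7]{LT}: if $X_{i}$ are independent and $M=\max_{k}|\sum_{i\le k}X_{i}|$, then
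\begin{align}
\PP\{M>4s\}\le\big(\PP\{M>s\}\big)^{2}+\PP\{\max_{i}|X_{i}|>s\}.\nonumber
\end{align}
Take $X_{i}=q_{ii}(a_{i}^{2}-1)$. By Kolmogorov's maximal inequality, the first term is at most $C\Vert Q\Vert_{\HS}^{4}s^{-4}$. By \eqref{eq:five}, the second is at most $Cs^{-5/2}\sum_{i}q_{ii}^{5/2}\le Cs^{-5/2}\Vert Q\Vert^{1/2}\Vert Q\Vert_{\HS}^{2}$. Hence \eqref{eq:FN} holds.

If $\tr Q=1$, then $\Vert Q\Vert\le\Vert Q\Vert_{\HS}\le1$ and $\xi=1+\zeta(Q)$. So \eqref{eq:xi} follows from the first two assertions, the tail bound being trivial for $s\le2$.
\end{proof}

The next lemma is the Hanson--Wright inequality for independent $\psi_{\alpha}$ variables, applied to $V^{\top}QV$. For $\alpha\le1$ it is due to G\"otze, Sambale and Sinulis \cite{GSS}.

\begin{mylem}[Theorem 2.1 in \cite{Sambale}]\label{lem:HW}
In the $\psi_{\alpha}$ case, for $s>0$
\begin{align}
\PP\{|\zeta(Q)|\ge s\}\le2\exp\Big(-c\min\Big\{\frac{s^{2}}{\Vert Q\Vert_{\HS}^{2}},\Big(\frac{s}{\Vert Q\Vert}\Big)^{\alpha/2}\Big\}\Big).\nonumber
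\end{align}
\end{mylem}

\subsection{The edge}

\begin{mylem}\label{lem:edge}
For $k>0$,
\begin{align}\label{eq:dual}
\gamma_{B}(k)=\max_{\Vert v\Vert_{2}=1}\Big\{\sqrt{k}\,\Vert\Lambda v\Vert_{2}+\sum_{i\le r}s_{i}v_{i}\Big\}.
\end{align}
Consequently, for $k,k'>0$,
\begin{align}
\Vert B\Vert_{\HS}\le\gamma_{B}(k)\le\Vert B\Vert_{\HS}+\sqrt{k},\qquad|\gamma_{B}(k)-\gamma_{B}(k')|\le|\sqrt{k}-\sqrt{k'}|.\nonumber
\end{align}
\end{mylem}

\begin{proof}
For a unit vector $v$ and $z>s_{1}^{2}$, the Cauchy--Schwarz inequality gives
\begin{align}
\Big(\sqrt{k}\,\Vert\Lambda v\Vert_{2}+\sum_{i}s_{i}v_{i}\Big)^{2}\le\Big(k+\sum_{i}\frac{s_{i}^{2}}{z-s_{i}^{2}}\Big)\Big(\Vert\Lambda v\Vert_{2}^{2}+\sum_{i}(z-s_{i}^{2})v_{i}^{2}\Big),\nonumber
\end{align}
and the last factor equals $z$. The function minimized in \eqref{eq:edge} tends to infinity at both ends of its domain. Its derivative therefore vanishes at a minimizer $z$, which means that $k=\sum_{i}s_{i}^{4}/(z-s_{i}^{2})^{2}$. For this $z$, and for $v_{i}$ a positive multiple of $s_{i}/(z-s_{i}^{2})$, the above inequality is an equality. This proves \eqref{eq:dual}. The other claims follow because $0\le\Vert\Lambda v\Vert_{2}\le1$ and $\max_{v}\sum_{i}s_{i}v_{i}=\Vert B\Vert_{\HS}$.
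\end{proof}

\subsection{The capacity}

For $L\succ0$ and $0\le x<\lambda_{\min}(L)$, write $f_{L}(x)=x(1-\tr(L-xI)^{-1})$. With $G=(L-xI)^{-1}$, we have
\begin{align}
f_{L}'(x)=1-\tr G-x\tr G^{2},\qquad f_{L}''(x)=-2\tr G^{2}-2x\tr G^{3}.\nonumber
\end{align}
Thus $f_{L}$ is strictly concave, vanishes at $0$ and tends to $-\infty$ at $\lambda_{\min}(L)$. It has a unique maximizer, and $\capa(L)\ge0$.

\begin{mylem}\label{lem:cap}
The capacity has the following properties.

(i) If $L'\preceq L$, then $\capa(L')\le\capa(L)$.

(ii) If $k>0$ and $u=\gamma_{B}(k)^{2}$, then $\capa(u\Lambda^{-2})=k$.

(iii) Suppose that $\kappa=\capa(L)>0$. Let $x$ be the maximizer of $f_{L}$ and let $R=x(L-xI)^{-1}$. Then $R\succ0$ and
\begin{align}\label{eq:key}
x-\tr R=\tr R^{2}=\kappa.
\end{align}

(iv) If $L\succ0$, then $1-\tr L^{-1}\le(2\capa(L)+1)\Vert L^{-1}\Vert_{\HS}$.
\end{mylem}

\begin{proof}
(i) We may assume $L'\succ0$, and then $f_{L'}\le f_{L}$ on $[0,\lambda_{\min}(L'))$.

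(ii) For $L=u\Lambda^{-2}$, the positive points of the domain of $f_{L}$ are $x=u/z$ with $z>s_{1}^{2}$, and
\begin{align}
f_{L}(u/z)=\frac{u}{z}-\sum_{i}\frac{s_{i}^{2}}{z-s_{i}^{2}}.\nonumber
\end{align}
By \eqref{eq:edge} this is at most $k$, with equality at the minimizer $z$.

(iii) Since $\kappa>0$, we have $x>0$. The identities $f_{L}(x)=\kappa$ and $xf_{L}'(x)=0$ are exactly \eqref{eq:key}.

(iv) Put $Q=L^{-1}$ and $x=1/(2\Vert Q\Vert_{\HS})$. Then $x\Vert Q\Vert\le1/2$, so $(L-xI)^{-1}=Q(I-xQ)^{-1}\preceq Q+2xQ^{2}$. Hence $\capa(L)\ge f_{L}(x)\ge x(1-\tr Q)-1/2$, which is the claim.
\end{proof}

\section{Proof of the main results}

\subsection{The effect of one column}

This subsection contains the main estimate: one column uses up about one unit of capacity.

\begin{mytheo}\label{thm:step}
Let $L$ be a deterministic symmetric $r\times r$ matrix with $\kappa=\capa(L)\ge1$. Let $Y$ be one of $Y_{1},\cdots,Y_{n}$, and put $J=\kappa-\capa(L-YY^{\top})$. Then $0\le J\le\kappa$, and the following hold with a constant $C_{1}=C_{1}(K)\ge1$.

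(i) $\PP\{J>s\}\le C(s^{-5/2}+\kappa^{-1}s^{-1/2})$ for $s>0$.

(ii) In the $\psi_{\alpha}$ case, $\PP\{J>s\}\le C\exp(-cs^{\alpha/2})$ for $s>0$.

(iii) $\E J\le1+C_{1}\kappa^{-1/2}$.

(iv) There is a Borel function $\underline{J}$ of $(L,Y)$ such that
\begin{align}
0\le\underline{J}\le J,\qquad\E\underline{J}\ge1-C_{1}\kappa^{-1/2},\qquad\E\underline{J}^{2}\le C.\nonumber
\end{align}
\end{mytheo}

The proof rests on two pointwise inequalities. Take $x$ and $R$ from Lemma \ref{lem:cap} (iii). For $0\le h<1$ define $R_{h}=(R^{-1}+hI)^{-1}$, and let
\begin{align}
\zeta_{h}=\zeta(R_{h}),\qquad\xi=\frac{\langle R^{2}Y,Y\rangle}{\tr R^{2}},\qquad\omega=\frac{\langle R^{3}Y,Y\rangle}{\tr R^{3}}.\nonumber
\end{align}

\begin{mylem}\label{lem:step}
In the setting of Theorem \ref{thm:step}, the following hold for every value of $Y$.

(i) If $0\le h<1$ and $\zeta_{h}\le\kappa/2$, then
\begin{align}
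J\le h\kappa+\frac{\xi}{1-\zeta_{h}/\kappa}.\nonumber
\end{align}

(ii) If $|\zeta_{0}|\le\kappa/2$ and $\max\{\xi,\omega\}\le\kappa^{1/3}/80$, then
\begin{align}
J\ge\xi-\frac{\xi|\zeta_{0}|}{\kappa}-96\Big(\frac{\xi^{2}+\xi^{4}}{\kappa}+\frac{\omega^{2}}{\sqrt{\kappa}}\Big).\nonumber
\end{align}
\end{mylem}

\begin{proof}
Put $L'=L-YY^{\top}$ and note that
\begin{align}
L'-(1-h)xI=x\big(R_{h}^{-1}-x^{-1}YY^{\top}\big).\nonumber
\end{align}
Whenever this matrix is positive definite, we write $T_{h}=(R_{h}^{-1}-x^{-1}YY^{\top})^{-1}$, and then
\begin{align}\label{eq:F}
F(h):=f_{L'}\big((1-h)x\big)=(1-h)(x-\tr T_{h}).
\end{align}

(i) Since $R_{h}\preceq R$, \eqref{eq:key} gives $x-\tr R_{h}\ge\kappa$. Hence $x-\langle R_{h}Y,Y\rangle\ge\kappa-\zeta_{h}>0$. By \eqref{eq:SM}, $T_{h}$ is defined and
\begin{align}\label{eq:Th}
T_{h}=R_{h}+\frac{R_{h}YY^{\top}R_{h}}{x-\langle R_{h}Y,Y\rangle}.
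\end{align}
The matrices $R_{h}$ and $R$ commute, so $\Vert R_{h}Y\Vert_{2}^{2}\le\Vert RY\Vert_{2}^{2}=\kappa\xi$. Therefore
\begin{align}
\capa(L')\ge F(h)\ge(1-h)\Big(\kappa-\frac{\kappa\xi}{\kappa-\zeta_{h}}\Big)\ge\kappa-h\kappa-\frac{\xi}{1-\zeta_{h}/\kappa}.\nonumber
\end{align}

(ii) By the proof of (i) with $h=0$, we have $L'-xI\succ0$. So \eqref{eq:F} holds for all $0\le h<1$. Put
\begin{align}
\Delta=\frac{\xi}{1-\zeta_{0}/\kappa},\qquad\tau=\frac{\tr R^{3}}{\kappa},\qquad\mu=\kappa+\tr R^{3}=\kappa(1+\tau).\nonumber
\end{align}
Then $\xi(1-|\zeta_{0}|/\kappa)\le\Delta\le2\xi$ and $\tau\le\Vert R\Vert\le\sqrt{\kappa}$. Since $\frac{d}{dh}T_{h}=-T_{h}^{2}$, we have
\begin{align}
F'(h)&=-(x-\tr T_{h})+(1-h)\tr T_{h}^{2},\nonumber\\
F''(h)&=-2\tr T_{h}^{2}-2(1-h)\tr T_{h}^{3}.\nonumber
\end{align}
For $h=0$, the denominator in \eqref{eq:Th} equals $\kappa-\zeta_{0}$, and $T_{0}-R$ has rank at most one and trace $\Delta$. Using both identities in \eqref{eq:key}, we find $F(0)=\kappa-\Delta$ and
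\begin{align}
\beta:=F'(0)=\Delta+\Delta^{2}+\frac{2\langle R^{3}Y,Y\rangle}{\kappa-\zeta_{0}}.\nonumber
\end{align}
In particular,
\begin{align}\label{eq:beta}
0\le\beta\le2\xi+4\xi^{2}+4\omega\tau.
\end{align}
Each of $\kappa^{1/3}$, $\kappa^{2/3}$ and $\kappa^{1/3}\tau$ is at most $\mu^{2/3}$; for the last one we use $\tau\le\kappa$. The assumption on $\xi$ and $\omega$ thus gives $\beta\le\mu^{2/3}/8$.

Next we bound the curvature of $F$. Let $h_{0}=\mu^{-1/3}/2\le1/2$. Since $\Vert R\Vert\le\mu^{1/3}$, we have $T_{h}\succeq R_{h}\succeq\frac{2}{3}R$ for $0\le h\le h_{0}$. By the monotonicity of eigenvalues,
\begin{align}
-F''(h)\ge\frac{8}{9}\tr R^{2}+\frac{8}{27}\tr R^{3}\ge\frac{\mu}{4},\qquad0\le h\le h_{0}.\nonumber
\end{align}
It follows that $F'(h_{0})\le\beta-\mu^{2/3}/8\le0\le F'(0)$. As $f_{L'}$ is concave, its global maximum is attained at a point $(1-h)x$ with $0\le h\le h_{0}$. Hence
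\begin{align}
\capa(L')\le F(0)+\max_{h\ge0}\Big(\beta h-\frac{\mu h^{2}}{8}\Big)=\kappa-\Delta+\frac{2\beta^{2}}{\mu}.\nonumber
\end{align}
By \eqref{eq:beta}, $2\beta^{2}\le96(\xi^{2}+\xi^{4}+\omega^{2}\tau^{2})$. Since $\mu\ge\kappa$ and $\tau^{2}/\mu\le\tau/\kappa\le\kappa^{-1/2}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
The bounds $0\le J\le\kappa$ hold because the capacity is monotone and nonnegative. Both $\xi$ and $\omega$ satisfy \eqref{eq:xi}.

For (i) and (ii) we may assume $s<\kappa$. Take $h=s/(2\kappa)$. By Lemma \ref{lem:step} (i),
\begin{align}\label{eq:split}
\PP\{J>s\}\le\PP\{\xi>s/4\}+\PP\{\zeta_{h}>\kappa/2\}.
\end{align}
We have $\Vert R_{h}\Vert_{\HS}^{2}\le\kappa$ and $\Vert R_{h}\Vert\le1/h=2\kappa/s$. So \eqref{eq:FN} gives
\begin{align}
\PP\{\zeta_{h}>\kappa/2\}\le C(\kappa^{-2}+\kappa^{-1}s^{-1/2})\le C\kappa^{-1}s^{-1/2},\nonumber
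\end{align}
and (i) follows from \eqref{eq:xi}. For (ii) we may also assume $s\ge8$. By Lemma \ref{lem:HW}, the two terms in \eqref{eq:split} are then at most $2\exp(-cs^{\alpha/2})$ and $2\exp(-c\min\{\kappa,s^{\alpha/2}\})$. This proves (ii), because $\kappa>s\ge s^{\alpha/2}$.

Let $\mathcal{G}=\{|\zeta_{0}|\le\kappa/2\}$. Lemma \ref{lem:quad} gives $\E\zeta_{0}^{2}\le C\kappa$. By the inequalities of Chebyshev and Cauchy--Schwarz,
\begin{align}\label{eq:G}
\PP(\mathcal{G}^{c})\le\frac{C}{\kappa},\qquad\E\xi\ind_{\mathcal{G}^{c}}\le\frac{C}{\sqrt{\kappa}},\qquad\frac{\E\xi|\zeta_{0}|}{\kappa}\le\frac{C}{\sqrt{\kappa}}.
\end{align}
On $\mathcal{G}$, Lemma \ref{lem:step} (i) with $h=0$ gives $J\le\xi(1+2|\zeta_{0}|/\kappa)$. Thus $\E J\ind_{\mathcal{G}}\le1+C\kappa^{-1/2}$. On the complement, we use $J\le\kappa$ and (i):
\begin{align}
\E J\ind_{\mathcal{G}^{c}}\le\sqrt{\kappa}\,\PP(\mathcal{G}^{c})+\int_{\sqrt{\kappa}}^{\kappa}\PP\{J>s\}\,ds\le\frac{C}{\sqrt{\kappa}}.\nonumber
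\end{align}
This proves (iii).

For (iv), take $\underline{J}=\min\{J,\xi\}=\xi-(\xi-J)_{+}$. By \eqref{eq:xi}, it suffices to show that $\E(\xi-J)_{+}\le C\kappa^{-1/2}$. Put $\chi=\max\{\xi,\omega\}$ and $b=\kappa^{1/3}/80$. Since $\PP\{\chi>s\}\le Cs^{-5/2}$, we have
\begin{align}\label{eq:chi}
\E\chi\ind_{(\chi>b)}\le Cb^{-3/2}\le\frac{C}{\sqrt{\kappa}},\qquad\E\chi^{4}\ind_{(\chi\le b)}\le Cb^{3/2}\le C\sqrt{\kappa}.
\end{align}
We apply Lemma \ref{lem:step} (ii) on $\mathcal{G}\cap\{\chi\le b\}$ and use $J\ge0$ elsewhere. This gives
\begin{align}
(\xi-J)_{+}\le\xi\ind_{\mathcal{G}^{c}}+\chi\ind_{(\chi>b)}+\frac{\xi|\zeta_{0}|}{\kappa}+96\Big(\frac{\xi^{2}+\chi^{4}\ind_{(\chi\le b)}}{\kappa}+\frac{\omega^{2}}{\sqrt{\kappa}}\Big).\nonumber
\end{align}
By \eqref{eq:xi}, \eqref{eq:G} and \eqref{eq:chi}, every term on the right has expectation at most $C\kappa^{-1/2}$.
\end{proof}

In the next two subsections we choose a level $u$, define $L_{j}$ by \eqref{eq:Lj}, and write
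\begin{align}
\kappa_{j}=\capa(L_{j}),\qquad J_{j}=\kappa_{j-1}-\kappa_{j}\ge0.\nonumber
\end{align}
Since $Y_{j}$ is independent of $\mathcal{F}_{j-1}$, Theorem \ref{thm:step} applies to $J_{j}$ conditionally on $\mathcal{F}_{j-1}$, on the event $\{\kappa_{j-1}\ge1\}$.

\subsection{Bounds for the upper tail}

\begin{mytheo}\label{thm:upper}
Let $t\ge4C_{1}$ and $D=2t\sqrt{n}+t^{2}$. Under \eqref{eq:five} and $\Vert B\Vert=1$,
\begin{align}\label{eq:up1}
\PP\{\Vert W\Vert\ge\gamma_{B}(n)+t\}\le\frac{C}{t^{2}}+\frac{C}{\sqrt{D}}\log\Big(1+\frac{2n}{D}\Big).
\end{align}
In the $\psi_{\alpha}$ case,
\begin{align}\label{eq:up2}
\PP\{\Vert W\Vert\ge\gamma_{B}(n)+t\}\le C\exp\big(-c\min\{t^{2},D^{\alpha/2}\}\big).
\end{align}
\end{mytheo}

\begin{proof}
Take $u=\gamma_{B}(n+D)^{2}$. Since $n+D=(\sqrt{n}+t)^{2}$, Lemmas \ref{lem:edge} and \ref{lem:cap} (ii) give $\sqrt{u}\le\gamma_{B}(n)+t$ and $\kappa_{0}=n+D$. Define the stopping time
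\begin{align}
\nu=\min\{1\le j\le n:\ \kappa_{j}<n-j+D/2\},\nonumber
\end{align}
with $\min\emptyset=\infty$. For $1\le j\le n$, the event $\{j\le\nu\}$ belongs to $\mathcal{F}_{j-1}$, and on it
\begin{align}\label{eq:kj}
\kappa_{j-1}\ge n-j+1+D/2\ge1.
\end{align}
Introduce the truncated increments and the associated martingale differences
\begin{align}
\overline{J}_{j}=\min\{J_{j},D\}\ind_{(j\le\nu)},\qquad\eta_{j}=\overline{J}_{j}-\E_{j-1}\overline{J}_{j}.\nonumber
\end{align}

Suppose that $\Vert W\Vert\ge\gamma_{B}(n)+t$. Then $L_{n}$ is not positive definite, so $\kappa_{n}=0$ and $\nu\le n$. By the definition of $\nu$,
\begin{align}
\sum_{j\le\nu}(J_{j}-1)=\kappa_{0}-\kappa_{\nu}-\nu>D/2.\nonumber
\end{align}
On the other hand, Theorem \ref{thm:step} (iii) and \eqref{eq:kj} give
\begin{align}
\sum_{j\le\nu}(\E_{j-1}\overline{J}_{j}-1)\le C_{1}\sum_{j\le n}(n-j+1)^{-1/2}\le2C_{1}\sqrt{n}\le D/4.\nonumber
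\end{align}
If no $\overline{J}_{j}$ equals $D$, then $\overline{J}_{j}=J_{j}$ for all $j\le\nu$, and subtracting the last two displays gives $\sum_{j\le n}\eta_{j}>D/4$. We have shown that
\begin{align}\label{eq:reduce}
\PP\{\Vert W\Vert\ge\gamma_{B}(n)+t\}\le\sum_{j\le n}\PP\{\overline{J}_{j}=D\}+\PP\Big\{\sum_{j\le n}\eta_{j}>D/4\Big\}.
\end{align}

By Chebyshev's inequality and the orthogonality of the $\eta_{j}$, the right side of \eqref{eq:reduce} is at most $17D^{-2}\sum_{j}\E\overline{J}_{j}^{2}$. Theorem \ref{thm:step} (i) and \eqref{eq:kj} yield
\begin{align}
\E\overline{J}_{j}^{2}=\int_{0}^{D}2s\,\PP\{j\le\nu,\ J_{j}>s\}\,ds\le C+\frac{CD^{3/2}}{n-j+1+D/2}.\nonumber
\end{align}
Since $n/D^{2}\le t^{-2}$ and $\sum_{j\le n}(n-j+1+D/2)^{-1}\le\log(1+2n/D)$, this proves \eqref{eq:up1}.

Now consider the $\psi_{\alpha}$ case. By Theorem \ref{thm:step} (ii), the sum in \eqref{eq:reduce} is at most $Cn\exp(-cD^{\alpha/2})$. As $n\le D^{2}$, the factor $n$ can be absorbed by changing the constants. The same tail bound provides $c_{2},C_{2}>0$, depending only on $K$ and $\alpha$, such that
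\begin{align}
\E_{j-1}\Big[\overline{J}_{j}^{2}\exp\big(c_{2}\overline{J}_{j}^{\alpha/2}\big)\Big]\le C_{2}.\nonumber
\end{align}
Let $0<\lambda\le c_{2}D^{\alpha/2-1}$. Then $\lambda\overline{J}_{j}\le c_{2}\overline{J}_{j}^{\alpha/2}$, because $\overline{J}_{j}\le D$ and $\alpha\le2$. Using $e^{z}\le1+z+z^{2}e^{z}$ for $z\ge0$, we get
\begin{align}
\E_{j-1}e^{\lambda\eta_{j}}\le e^{-\lambda\E_{j-1}\overline{J}_{j}}\big(1+\lambda\E_{j-1}\overline{J}_{j}+C_{2}\lambda^{2}\big)\le e^{C_{2}\lambda^{2}}.\nonumber
\end{align}
With $\lambda=\min\{D/(8C_{2}n),\,c_{2}D^{\alpha/2-1}\}$, Markov's inequality gives
\begin{align}
\PP\Big\{\sum_{j\le n}\eta_{j}>D/4\Big\}\le e^{-\lambda D/4+C_{2}n\lambda^{2}}\le e^{-\lambda D/8}.\nonumber
\end{align}
Since $D^{2}/n\ge t^{2}$, we obtain \eqref{eq:up2}.
\end{proof}

\subsection{Bounds for the lower tail}

For deviations up to order $\sqrt{n}$, the lower tail is subgaussian under \eqref{eq:five} alone.

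\begin{mytheo}\label{thm:lower}
Assume \eqref{eq:five} and $\Vert B\Vert=1$. There is $t_{0}=t_{0}(K)$ such that for $t_{0}\le t<\sqrt{n}$
\begin{align}\label{eq:low}
\PP\{\Vert W\Vert\le\gamma_{B}(n)-3t\}\le2e^{-ct^{2}}.
\end{align}
For $t\ge\sqrt{n}$ this probability is at most $Ct^{-2}$, and in the $\psi_{\alpha}$ case it is at most $2e^{-ct^{\alpha}}$.
\end{mytheo}

A matrix of small capacity may still be positive definite. The following lemma shows that, once the capacity is small, one more column is likely to push the norm past a slightly lower level. Put $\kappa_{*}=4C_{1}^{2}$.

\begin{mylem}\label{lem:end}
There is $t_{0}=t_{0}(K)$ with the following property. Let $t\ge t_{0}$, $u\ge\Vert B\Vert_{\HS}^{2}$ and $\delta=t\sqrt{u}$. Let $S$ be a deterministic symmetric matrix such that
\begin{align}
S\preceq(u-2\delta)I,\qquad\capa\big(\Lambda^{-1}(uI-S)\Lambda^{-1}\big)<\kappa_{*}.\nonumber
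\end{align}
Then, for each $j$,
\begin{align}
\PP\big\{S+\Lambda Y_{j}Y_{j}^{\top}\Lambda\prec(u-\delta)I\big\}\le e^{-1}.\nonumber
\end{align}
\end{mylem}

\begin{proof}
Put $G=(uI-S)^{-1}$ and $G'=((u-\delta)I-S)^{-1}$, and let
\begin{align}
Q=\Lambda G\Lambda,\qquad Q'=\Lambda G'\Lambda,\qquad\rho=\Vert G\Lambda\Vert_{\HS}.\nonumber
\end{align}
By \eqref{eq:SM}, the event in question is $\{\langle Q'Y_{j},Y_{j}\rangle<1\}$. Since $\delta\Vert G\Vert\le1/2$, we have $G+\delta G^{2}\preceq G'\preceq2G$. As $\Vert\Lambda\Vert=1$, it follows that
\begin{align}\label{eq:Qprime}
\tr Q'\ge\tr Q+\delta\rho^{2},\qquad\Vert Q'\Vert_{\HS}\le2\Vert Q\Vert_{\HS}\le2\rho.
\end{align}
Let $C_{3}=2\kappa_{*}+1$. Lemma \ref{lem:cap} (iv) gives $\tr Q\ge1-C_{3}\rho$. By the Cauchy--Schwarz inequality, $\tr Q\le\Vert\Lambda\Vert_{\HS}\,\rho\le\sqrt{u}\rho$. Since $u\ge1$, these two bounds imply $\sqrt{u}\rho\ge1/(1+C_{3})$. Hence, if $t_{0}$ is large enough,
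\begin{align}
\tr Q'\ge1-C_{3}\rho+\frac{t\rho}{1+C_{3}}\ge1+\frac{t\rho}{2(1+C_{3})}.\nonumber
\end{align}
By Lemma \ref{lem:quad} and \eqref{eq:Qprime}, the variance of $\langle Q'Y_{j},Y_{j}\rangle$ is at most $C\rho^{2}$. Chebyshev's inequality bounds our probability by $Ct^{-2}$, which is at most $e^{-1}$ for large $t_{0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $t_{0}$ from Lemma \ref{lem:end}, enlarged so that $t_{0}\ge16C_{1}$, and let $t_{0}\le t<\sqrt{n}$. This time put
\begin{align}
D=n-(\sqrt{n}-t)^{2},\qquad u=\gamma_{B}(n-D)^{2},\qquad n_{1}=\lceil n-D/2\rceil.\nonumber
\end{align}
Then $D\ge t\sqrt{n}\ge t^{2}$ and $n-n_{1}\ge D/4$. Lemmas \ref{lem:edge} and \ref{lem:cap} (ii) give
\begin{align}
\kappa_{0}=n-D,\qquad\sqrt{u}\ge\gamma_{B}(n)-t,\qquad u\ge\Vert B\Vert_{\HS}^{2}.\nonumber
\end{align}

We first show that the capacity is likely to be small at time $n_{1}$. Let $\underline{J}_{j}$ be the variable given by Theorem \ref{thm:step} (iv) for $(L_{j-1},Y_{j})$, and define
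\begin{align}
Z_{j}=\begin{cases}\big(1+2C_{1}\kappa_{j-1}^{-1/2}\big)\underline{J}_{j},&\kappa_{j-1}\ge\kappa_{*},\\ 1,&\kappa_{j-1}<\kappa_{*}.\end{cases}\nonumber
\end{align}
Since $(1+2z)(1-z)\ge1$ for $0\le z\le1/2$, we have $\E_{j-1}Z_{j}\ge1$. Also $Z_{j}\ge0$ and $\E_{j-1}Z_{j}^{2}\le C$. The inequality $e^{-z}\le1-z+z^{2}/2$ for $z\ge0$ then gives $\E_{j-1}e^{-\lambda Z_{j}}\le e^{-\lambda+C\lambda^{2}}$ for all $\lambda>0$. Applying Markov's inequality and optimizing over $\lambda$, we obtain
\begin{align}\label{eq:Z}
\PP\Big\{\sum_{j\le n_{1}}Z_{j}\le n_{1}-D/4\Big\}\le e^{-cD^{2}/n}\le e^{-ct^{2}}.
\end{align}
Suppose that $\kappa_{n_{1}}\ge\kappa_{*}$. Then $\kappa_{j}\ge\kappa_{*}$ for all $j\le n_{1}$. Using $\underline{J}_{j}\le J_{j}$ and $J_{j}\kappa_{j-1}^{-1/2}\le2(\sqrt{\kappa_{j-1}}-\sqrt{\kappa_{j}})$, we get by telescoping
\begin{align}
\sum_{j\le n_{1}}Z_{j}\le\kappa_{0}+4C_{1}\sqrt{\kappa_{0}}\le n-D+4C_{1}\sqrt{n}\le n-\frac{3D}{4}\le n_{1}-\frac{D}{4}.\nonumber
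\end{align}
So \eqref{eq:Z} implies
\begin{align}\label{eq:low1}
\PP\{\kappa_{n_{1}}\ge\kappa_{*}\}\le e^{-ct^{2}}.
\end{align}

Next we use the remaining columns. Let $S=\sum_{j\le n_{1}}\Lambda Y_{j}Y_{j}^{\top}\Lambda$ and $\delta=t\sqrt{u}$, so that $L_{n_{1}}=\Lambda^{-1}(uI-S)\Lambda^{-1}$. If $\Vert W\Vert\le\gamma_{B}(n)-3t$, then $\Vert W\Vert\le\sqrt{u}-2t$, and hence $\Vert W\Vert^{2}\le u-2\delta$. By \eqref{eq:white}, this forces
\begin{align}
S\preceq(u-2\delta)I\qquad\text{and}\qquad S+\Lambda Y_{j}Y_{j}^{\top}\Lambda\prec(u-\delta)I\quad\text{for all }n_{1}<j\le n.\nonumber
\end{align}
Condition on $\mathcal{F}_{n_{1}}$ and apply Lemma \ref{lem:end} to each of the independent vectors $Y_{j}$ with $j>n_{1}$. This yields
\begin{align}
\PP\{\Vert W\Vert\le\gamma_{B}(n)-3t,\ \kappa_{n_{1}}<\kappa_{*}\}\le e^{-(n-n_{1})}\le e^{-t^{2}/4}.\nonumber
\end{align}
Together with \eqref{eq:low1}, this proves \eqref{eq:low}.

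Finally, let $t\ge\sqrt{n}$. If $\Vert W\Vert\le\gamma_{B}(n)-3t$, then Lemma \ref{lem:edge} gives
\begin{align}
\Vert\Lambda Y_{1}\Vert_{2}\le\Vert W\Vert\le\Vert B\Vert_{\HS}-2t.\nonumber
\end{align}
This is impossible unless $\Vert B\Vert_{\HS}\ge2t$, and in that case it implies
\begin{align}
\langle\Lambda^{2}Y_{1},Y_{1}\rangle-\tr\Lambda^{2}\le-2t\Vert B\Vert_{\HS}.\nonumber
\end{align}
We have $\Vert\Lambda^{2}\Vert_{\HS}\le\Vert B\Vert_{\HS}$, $\Vert\Lambda^{2}\Vert=1$ and $2t\Vert B\Vert_{\HS}\ge4t^{2}$. The two remaining claims now follow from the variance bound of Lemma \ref{lem:quad} and from Lemma \ref{lem:HW}, respectively.
\end{proof}

It remains to assemble these estimates.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By homogeneity, let $\Vert B\Vert=1$. For $t\le3t_{0}$, the bound \eqref{eq:maintail} is trivial if $C$ is large. For $t>3t_{0}$, the upper tail is given by \eqref{eq:up2}, and the lower tail by Theorem \ref{thm:lower} with $t/3$ in place of $t$. In the range $t/3\ge\sqrt{n}$ we use here that $t\sqrt{n}+t^{2}\le2t^{2}$. This proves \eqref{eq:maintail}.

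For $t\ge1$ the minimum in \eqref{eq:maintail} is at least $t^{\alpha}$. After enlarging $C$, the probability is therefore at most $Ce^{-ct^{\alpha}}$ for all $t>0$. Hence
\begin{align}
\E\big|\Vert W\Vert-\gamma_{B}(n)\big|^{p}\le C\int_{0}^{\infty}pt^{p-1}e^{-ct^{\alpha}}\,dt=Cc^{-p/\alpha}\,\Gamma(1+p/\alpha),\nonumber
\end{align}
and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By scaling, let $\sigma=1$. Let $\varepsilon_{ij}$ be independent Rademacher variables, independent of $A$, and put
\begin{align}
a_{ij}'=a_{ij}+(1-\E a_{ij}^{2})^{1/2}\varepsilon_{ij}.\nonumber
\end{align}
The entries of $A'=(a_{ij}')$ are independent, with mean zero, variance one and $\Vert a_{ij}'\Vert_{\psi_{1}}\le K+2$. Since $A=\E(A'|A)$, Jensen's inequality gives $\E\Vert BA\Vert^{p}\le\E\Vert BA'\Vert^{p}$. The first claim follows from Theorem \ref{thm:main} with $\alpha=1$.

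The inequality $1+z^{2}/2\le e^{|z|}$ shows that $\E a_{ij}^{2}\le2\Vert a_{ij}\Vert_{\psi_{1}}^{2}$. So we may always take $\sigma=\sqrt{2}\max_{i,j}\Vert a_{ij}\Vert_{\psi_{1}}$ and $K=1$. When $\Vert B\Vert\le1$, Lemma \ref{lem:edge} gives $\gamma_{B}(n)\le\sqrt{m}+\sqrt{n}$, and we obtain \eqref{eq:cor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:five}]
Again let $\Vert B\Vert=1$. By Theorem \ref{thm:lower}, we have $\PP\{\Vert W\Vert\le\gamma_{B}(n)-3t\}\le Ct^{-2}$ for all $t\ge t_{0}$. Thus $\E(\gamma_{B}(n)-\Vert W\Vert)_{+}\le C$. For the other side, integrate \eqref{eq:up1} over $t\ge4C_{1}$. In its second term substitute $t=s\sqrt{n}$, so that $D=n(2s+s^{2})$. The powers of $n$ cancel, and
\begin{align}
\E(\Vert W\Vert-\gamma_{B}(n))_{+}\le C+C\int_{0}^{\infty}\frac{1}{\sqrt{2s+s^{2}}}\log\Big(1+\frac{2}{2s+s^{2}}\Big)\,ds.\nonumber
\end{align}
The integrand is $O(s^{-1/2}\log(1/s))$ at zero and $O(s^{-3})$ at infinity. This proves \eqref{eq:fivebound}.

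For the converse, let $B=I_{n}$, so that $\gamma_{B}(n)=2\sqrt{n}$. Suppose that $\E|\Vert A\Vert-2\sqrt{n}|\le M$ for all large $n$, and put $\pi_{n}=\PP\{|a|>3\sqrt{n}\}$. Since $\Vert A\Vert\ge\max_{i,j}|a_{ij}|$, Markov's inequality gives
\begin{align}
\frac{M}{\sqrt{n}}\ge\PP\{\max_{i,j}|a_{ij}|>3\sqrt{n}\}=1-(1-\pi_{n})^{n^{2}}\ge\frac{1}{2}\min\{1,n^{2}\pi_{n}\}.\nonumber
\end{align}
Hence $\pi_{n}\le2Mn^{-5/2}$ for all large $n$. By the monotonicity of the tail, $\PP\{|a|>t\}=O(t^{-5})$.
\end{proof}

\end{document}
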